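# Optimal Control of Port-Hamiltonian Systems: Globally Convergent Learning of Linearly Parameterized Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning controller of Kölsch, Jané Soneira, Strehle and Hohmann represents the value function of a port-Hamiltonian optimal control problem as the Hamiltonian plus a weighted sum of $q$ basis functions. Its stability theorem requires initial weights near the unknown optimal ones and a rank condition at those weights. Asymptotic stability also requires an asymptotically stable or fully actuated plant. We give a different time-continuous adaptation law that needs none of these conditions. Assume that the model is known and that the value function is radially unbounded and exactly represented. If one gain is below a threshold independent of the initial condition, the equilibrium of state and weights is globally asymptotically stable. The weights converge exponentially, and the cost of learning is bounded uniformly in the initial state. A self-tuning gain gives global convergence without the threshold. The law uses at most $q(q+3)/2$ residual evaluation points, chosen without knowledge of the solution. For an inexact basis with a small residual $\varepsilon$ in a weighted $C^1$ norm, we prove regional convergence of the state and an excess cost of order $\varepsilon^2$ plus a learning term. An example shows that the original law can converge to wrong weights.

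## 1 Introduction

A port-Hamiltonian model describes how a physical system stores, routes and dissipates energy. Its Hamiltonian is a storage function, so damping injection stabilizes the system under a detectability condition. The resulting feedback is optimal for a performance index dictated by the plant [2, 3]. If the designer prescribes the index instead, the Hamilton-Jacobi-Bellman equation (HJBE) must be solved.

We study this forward problem for the input-state-output port-Hamiltonian system (ISO-PHS)

$$\dot x=f(x)+G(x)u,\qquad f=(J-R)\nabla H,\qquad y=G^\top\nabla H, \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and the performance index

$$\mathcal J(x_0,u)=\frac12\int_0^\infty\big(r(x)+u^\top S(x)u\big)\,dt. \tag{2}$$

The matrices $J=-J^\top$, $R\succeq0$, $G$ and $S\succ0$ are $C^1$ functions of $x$. The Hamiltonian $H\in C^2$ and the continuous state cost $r$ are positive-definite. An input is *admissible* if its trajectory exists for all $t\ge0$ and tends to the origin. The value function $V^\star(x_0)$ is the infimum of (2) over admissible inputs.

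### 1.1 Related Work

Our starting point is the work of Kölsch, Jané Soneira, Strehle and Hohmann [1]. They assume $V^\star=H+w^{\star\top}\Phi$ and adapt the weights $w$ by gradient descent on squared HJBE residuals at shifted copies of the state. Their main result [1, Theorem 20] asserts stability of $(0,w^\star)$ under two hypotheses. A rank condition at $w^\star$ must hold for every state, and the initial weights must lie in a neighborhood of $w^\star$ on which the objective is strictly convex. Asymptotic stability is asserted if, in addition, the free plant is asymptotically stable or $G$ has rank $n$. The analysis of inexact bases is left open there.

For general input-affine systems, online actor-critic schemes give ultimate boundedness under persistent excitation [4], or under a rank condition on extrapolated residuals that involves the current weights [5]. Stored data and a robustifying input give asymptotic stability under a richness condition [6]. A Lyapunov constraint gives convergence to prescribed neighborhoods under persistent excitation [7]. Sum-of-squares policy iteration [8] is globally stabilizing, but needs polynomial data and a stabilizing initial policy. Value iteration [9] needs no such policy, and its finite-basis form approximates the solution on compact sets. A basic obstacle for residual minimization is that the HJBE can have many non-stabilizing solutions [10].

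Convex methods characterize the value function as the largest subsolution [11, 12]. If the subsolution inequality is imposed at finitely many points, even boundedness of the program requires additional conditions [13]. Hamzi and Vaidya [14] combine sampled inequalities with a Riccati constraint on the Hessian at the origin. Closest to our construction, Berthier, Carpentier, Rudi and Bach [15] sample *equalities* with a positive-semidefinite slack. They observe that finitely many samples suffice when polynomial interpolation applies; see also [16]. These are offline programs.

We know of no earlier learning law with finitely many residual points that makes state and weights globally asymptotically stable whenever a radially unbounded value function is exactly represented.

### 1.2 Main Contribution

We strengthen [1, Theorem 20] by changing the controller. Section 4.1 shows that some change is necessary.

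1. If $V^\star$ is radially unbounded and exactly represented, and one gain is small enough, the closed loop is globally asymptotically stable. The weights converge exponentially, and the excess cost is bounded independently of $x_0$ (Theorem 12). The neighborhood condition, the rank condition and both plant conditions of [1] are removed. Moreover, $H$ need not be a control-Lyapunov function (CLF).
2. Under the same assumption on $V^\star$, a self-tuning gain gives global convergence without any gain condition (Corollary 13).
3. For an inexact basis with a small residual, we prove regional convergence and a second-order cost bound (Theorem 16). If $H$ is radially unbounded and damping injection is globally stabilizing, an energy budget ensures global convergence of the state for every basis (Proposition 18).

We use Shor's lifting [17] of $ww^\top$ to an independent matrix, sampled equalities as in [15, 16], and a step length tied to the remaining error in the spirit of Polyak [18]. The new steps are a global linear error bound for the lifted HJBE, a globally exponentially stable flow built on it, and the closed-loop analysis.

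### 1.3 Paper Organization

Section 2 studies the HJBE residual. Section 3 constructs the adaptation law and proves the stability results. Section 4 gives a linear and a nonlinear example, and Section 5 concludes. Two auxiliary lemmas are proved in the Appendix.

### 1.4 Notation

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for Euclidean or Frobenius norms and inner products, and $|u|_S^2=u^\top S(x)u$. The all-ones vector is $\mathbf 1$. The space of symmetric $p\times p$ matrices is $\mathbb S^p$, and $X_+$ is the projection of $X\in\mathbb S^p$ onto the positive-semidefinite cone. This projection is 1-Lipschitz and satisfies $X\preceq X_+$ and $\langle X_+,X\rangle=|X_+|^2$. Gradients $\nabla$ and Jacobians $D$ refer to $x$. A tilde marks the deviation from a starred value, as in $\tilde w=w-w^\star$. The constant $C$ may change from line to line.

## 2 The HJBE Residual of Port-Hamiltonian Systems

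We first fix the parameterization. We then select finitely many points that determine the residual everywhere, and a test that excludes non-stabilizing solutions.

### 2.1 Parameterization of the Value Function

Let $\Phi\in C^2(\mathbb R^n,\mathbb R^q)$ and set

$$V(x,w)=H(x)+w^\top\Phi(x),\qquad k(x,w)=-S^{-1}G^\top\nabla V(x,w). \tag{3}$$

We normalize the basis in three steps.

- Subtract its affine part, so that $\Phi(0)=0$ and $D\Phi(0)=0$. This preserves every positive-definite function of the form (3).
- Discard linearly dependent components. There are then *nodes* $b_1,\dots,b_q$ at which the vectors $\Phi(b_j)$ are independent.
- Change the basis linearly so that $\Phi(b_j)$ is the $j$th unit vector. Thus $V(b_j,w)=H(b_j)+w_j$.

With $K=GS^{-1}G^\top$, the HJBE residual is

$$Q(x,w)=\nabla V^\top K\nabla V-2\nabla V^\top f-r=w^\top A(x)w+a(x)^\top w+a_0(x), \tag{4}$$

where

$$A=D\Phi\,K\,D\Phi^\top\succeq0,\qquad a=2D\Phi\,(K\nabla H-f),\qquad a_0=Q(\cdot,0). \tag{5}$$

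For fixed $w$ and any input, completing the square gives

$$2\frac{d}{dt}V(x,w)=|u-k(x,w)|_S^2-|u|_S^2-r(x)-Q(x,w). \tag{6}$$

**Assumption 1.** There is a $w^\star$ such that $V(\cdot,w^\star)$ is positive-definite and radially unbounded, and $Q(\cdot,w^\star)\equiv0$.

By (6), the feedback $k(\cdot,w^\star)$ is then globally asymptotically stabilizing and optimal, and $V(\cdot,w^\star)=V^\star$. This is the representation hypothesis of [1, Theorem 20], together with the radial unboundedness contained in the CLF definition used there.

The adaptation law needs only the following weaker property. It allows $r$ to have any sign away from the origin, which will be useful in Section 3.4.

**Definition 2.** A vector $w^\star$ is a *stabilizing root* if

1. $Q(\cdot,w^\star)\equiv0$;
2. $r$ and $V(\cdot,w^\star)$ are positive-definite near the origin;
3. for each $j$, $V(b_j,w^\star)\ge0$, and the solution $\xi_j$ of $\dot\xi=f^\star(\xi)$, $\xi(0)=b_j$, tends to the origin. Here $f^\star=f+Gk(\cdot,w^\star)$.

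Under Assumption 1, $w^\star$ is a stabilizing root. Expanding (4) about such a root yields

$$Q(x,w)=v(x)^\top\tilde w+\tilde w^\top A(x)\tilde w,\qquad v=2Aw^\star+a=-2D\Phi\,f^\star. \tag{7}$$

### 2.2 Spanning Points

**Definition 3.** Let $\psi(x)=(a(x),A(x))\in\mathbb R^q\times\mathbb S^q$. The points $c_1,\dots,c_N$ are *spanning* if every $\psi(x)$ is a linear combination of $\psi(c_1),\dots,\psi(c_N)$.

This property involves neither $w^\star$ nor $r$, and it can always be arranged.

**Proposition 4.** *Let $N_0$ be the dimension of the span of $\psi(\mathbb R^n)$. Then $N_0\le q(q+3)/2$, and there are $N_0$ spanning points. If $\psi$ is real-analytic, Lebesgue-almost every choice of $N\ge N_0$ points is spanning.*

**Proof.** The space $\mathbb R^q\times\mathbb S^q$ has dimension $q(q+3)/2$, and the set $\psi(\mathbb R^n)$ contains a basis of its span. In coordinates on this span, $\det[\psi(c_1),\dots,\psi(c_{N_0})]$ is not identically zero. If it is analytic, its zero set has measure zero. ∎

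From now on, $c_1,\dots,c_N$ are spanning. Choosing coefficients of minimal norm gives a continuous function $\mu:\mathbb R^n\to\mathbb R^N$ with

$$\psi(x)=\sum_i\mu_i(x)\psi(c_i). \tag{8}$$

If a stabilizing root exists, then $a_0=-w^{\star\top}Aw^\star-a^\top w^\star$ is a fixed linear function of $\psi$. Hence (8) also holds with $a_0$, $v$ or $Q(\cdot,w)$ in place of $\psi$.

### 2.3 Exclusion of Non-Stabilizing Solutions

**Definition 5.** A *sign test* for a stabilizing root $w^\star$ is a 1-Lipschitz function $\nu:\mathbb R^q\to[0,\infty)$ such that $\nu(w^\star)=0$, and $\nu(w)>0$ whenever $w\ne w^\star$ and $Q(\cdot,w)\equiv0$.

Two candidates that do not involve $w^\star$ are

$$\nu_a(w)=\max_{|x|\le1}\frac{-V(x,w)}{1+|\Phi(x)|},\qquad
\nu_b(w)=\frac{\max\{0,-\lambda_{\min}(\nabla^2V(0,w))\}}{1+\sum_j|\nabla^2\Phi_j(0)|}. \tag{9}$$

The second requires only one eigenvalue. The first requires a maximization over a ball and is needed only for degenerate state costs.

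**Proposition 6.** *Under Assumption 1, $\nu_a$ is a sign test. If $w^\star$ is a stabilizing root and $r(x)\ge\underline r|x|^2$ near the origin for some $\underline r>0$, then $\nu_b$ is a sign test.*

**Proof.** Both functions are nonnegative and 1-Lipschitz, and each vanishes at $w^\star$ under its hypothesis. Let $Q(\cdot,w)\equiv0$. By Lemma 19, it suffices to show that $\nu(w)=0$ implies $V(\cdot,w)\ge0$ near the origin. This is immediate for $\nu_a$.

If $\nu_b(w)=0$, then $P=\nabla^2V(0,w)\succeq0$. Suppose that $Pe=0$ for a unit vector $e$. Then $\nabla V(se,w)=o(s)$ and $f(se)=O(s)$, so (4) gives $r(se)=o(s^2)$. This is a contradiction. Hence $P\succ0$, and $V(\cdot,w)\ge0$ near the origin. ∎

## 3 From Local to Global Convergence

The squared residual is quartic in $w$ and can have false minima. Section 3.1 enlarges the weight space so that the residual becomes affine, and Section 3.2 constructs a flow on that space. Throughout these two sections, $w^\star$ is a stabilizing root and $\nu$ is a sign test. Sections 3.3 and 3.4 close the loop for exact and inexact bases.

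### 3.1 Extended Weights

Let the columns of $U\in\mathbb R^{q\times p}$ be an orthonormal basis of the range of $\sum_iA(c_i)$, and put $B(x)=U^\top A(x)U$. This range contains the range of each $A(c_i)\succeq0$, and by (8) that of each $A(x)$. Therefore

$$A(x)=UB(x)U^\top,\qquad \bar B:=\sum_iB(c_i)\succ0.$$

The extended weights are $z=(w,W)\in\mathcal Z=\mathbb R^q\times\mathbb S^p$, where $W$ is absent if $p=0$. With $\theta=U^\top w$, define

$$\begin{aligned}
\hat Q_i(z)&=\langle B(c_i),W\rangle+a(c_i)^\top w+a_0(c_i),\\
Y(z)&=(\theta\theta^\top-W)_+,\\
\rho(z)&=\Big(\sum_i\hat Q_i(z)^2+|Y(z)|^2\Big)^{1/2}.
\end{aligned} \tag{10}$$

The target $z^\star=(w^\star,\theta^\star\theta^{\star\top})$ satisfies $\rho(z^\star)=0$. The single number $\rho$ controls the residual from above on the whole state space.

**Proposition 7.** *With $\lambda(x)=(|\mu(x)|^2+|B(x)|^2)^{1/2}$, all $x$ and $z$ satisfy*

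$$Q(x,w)\le\lambda(x)\rho(z). \tag{11}$$

**Proof.** By (8) and $B(x)\succeq0$,

$$Q(x,w)=\sum_i\mu_i(x)\hat Q_i+\langle B(x),\theta\theta^\top-W\rangle\le\sum_i\mu_i(x)\hat Q_i+\langle B(x),Y\rangle.$$

The Cauchy-Schwarz inequality gives (11). ∎

We now integrate this bound along the trajectories $\xi_j$. Fix $T>0$ with $\sum_j|\Phi(\xi_j(T))|\le1/4$, and set

$$L=\frac12\sum_j\int_0^T\lambda(\xi_j(t))\,dt. \tag{12}$$

**Proposition 8.** *There is a constant $C$ such that all $z\in\mathcal Z$ satisfy*

$$\mathbf 1^\top\tilde w\le2L\rho(z)-\tfrac12|\tilde w|, \tag{13}$$

$$|\tilde W|\le C\big(\rho(z)+|\tilde w|\big). \tag{14}$$

**Proof.** By (7), (11) and $A\succeq0$,

$$-\frac{d}{dt}\tilde w^\top\Phi(\xi_j)=\tfrac12v(\xi_j)^\top\tilde w\le\tfrac12Q(\xi_j,w)\le\tfrac12\lambda(\xi_j)\rho.$$

Since $\tilde w^\top\Phi(b_j)=\tilde w_j$, integration gives

$$\tilde w_j\le|\tilde w|\,|\Phi(\xi_j(T))|+\frac\rho2\int_0^T\lambda(\xi_j)\,dt.$$

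The right-hand side is nonnegative, so $\sum_j\max\{\tilde w_j,0\}\le|\tilde w|/4+L\rho$. Now (13) follows from

$$\mathbf 1^\top\tilde w=2\sum_j\max\{\tilde w_j,0\}-\sum_j|\tilde w_j|,\qquad\sum_j|\tilde w_j|\ge|\tilde w|.$$

For (14), consider

$$X:=\tilde W+Y-\tilde\theta\theta^{\star\top}-\theta^\star\tilde\theta^\top=(W-\theta\theta^\top+Y)+\tilde\theta\tilde\theta^\top\succeq0.$$

We have $\langle\bar B,\tilde W\rangle=\sum_i(\hat Q_i-a(c_i)^\top\tilde w)$. Therefore

$$\lambda_{\min}(\bar B)|X|\le\langle\bar B,X\rangle\le C(\rho+|\tilde w|).$$

Solving the definition of $X$ for $\tilde W$ gives (14). ∎

**Remark 9.** Proposition 8 shows that $z^\star$ is the unique maximizer of $\mathbf 1^\top w$ on the convex set $\{\rho=0\}$, and that the objective falls off linearly around it. This suggests decreasing $\rho$ while pushing $w$ in the direction $\mathbf 1$. The push must vanish at $z^\star$, but at no other point of that set.

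### 3.2 Adaptation of the Extended Weights

The strength of the push is the indicator

$$\eta(w)=\max\Big\{\eta_1(w),\ \max_j\big(-V(b_j,w)\big),\ \nu(w)\Big\}, \tag{15}$$

where

$$\eta_1(w)=\min\Big\{1,\ \max_i\frac{|Q(c_i,w)|}{1+|2A(c_i)w+a(c_i)|+|A(c_i)|}\Big\}.$$

It never overestimates the weight error, and together with $\rho$ it bounds that error globally.

**Proposition 10.** *There is a constant $C_1>0$ such that all $z\in\mathcal Z$ satisfy*

$$\eta(w)\le|\tilde w|,\qquad|\tilde z|^2\le C_1\big(\rho(z)^2+\eta(w)^2\big). \tag{16}$$

**Proof.** Expanding $Q(c_i,w^\star)=0$ about $w$ gives

$$Q(c_i,w)=\big(2A(c_i)w+a(c_i)\big)^\top\tilde w-\tilde w^\top A(c_i)\tilde w.$$

Thus $\eta_1\le|\tilde w|$ if $|\tilde w|\le1$. Otherwise this follows from $\eta_1\le1$. Also, $-V(b_j,w)\le-\tilde w_j$ and $\nu(w)\le|\tilde w|$. This proves the first inequality.

By (14), the second inequality follows once $|\tilde w|\le C(\rho+\eta)$ is shown. We distinguish three ranges.

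*Large errors.* We have $-\tilde w_j=V(b_j,w^\star)-V(b_j,w)\le V(b_j,w^\star)+\eta$. With $M=2\sum_jV(b_j,w^\star)$, inequality (13) gives

$$|\tilde w|\le4L\rho-2\,\mathbf 1^\top\tilde w\le4L\rho+2q\eta+M.$$

For $|\tilde w|\ge2M$, it follows that $|\tilde w|\le8L\rho+4q\eta$.

*Small errors.* The vectors $v(c_i)$ span $\mathbb R^q$. Indeed, if $e^\top v(c_i)=0$ for all $i$, then $e^\top v\equiv0$ by (8). By (7), $e^\top\Phi(\xi_j(t))$ is then constant. It starts at $e_j$ and tends to zero, so $e=0$. Consequently (7) gives $|\tilde w|\le C\eta_1(w)$ on a neighborhood of $w^\star$.

*Intermediate errors.* If $\eta(w)=0$, all $Q(c_i,w)$ vanish, and hence $Q(\cdot,w)\equiv0$ by (8). Since also $\nu(w)=0$, we get $w=w^\star$. The continuous function $\eta$ therefore has a positive minimum on the remaining compact annulus. ∎

For a gain $\kappa>0$, define the locally Lipschitz vector field $F_\kappa=(F^w,F^W)$ by

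$$\begin{aligned}
F^w&=-\sum_i\hat Q_i\,a(c_i)-2UY\theta+\kappa\,\eta(w)\mathbf 1,\\
F^W&=-\sum_i\hat Q_i\,B(c_i)+Y.
\end{aligned} \tag{17}$$

This is the negative gradient of $\rho^2/2$ plus the push.

**Proposition 11.** *For all $\kappa>0$ and $z\in\mathcal Z$,*

$$\langle F_\kappa(z),\tilde z\rangle\le-\tfrac12\rho^2-\tfrac\kappa2\eta^2+2L^2\kappa^2\eta^2. \tag{18}$$

*If $8\kappa L^2\le1$, then*

$$\langle F_\kappa(z),\tilde z\rangle\le-\omega|\tilde z|^2,\qquad\omega=\frac{\min\{2,\kappa\}}{4C_1}. \tag{19}$$

**Proof.** We have $\hat Q_i=a(c_i)^\top\tilde w+\langle B(c_i),\tilde W\rangle$. Substituting $\theta^\star=\theta-\tilde\theta$ also gives

$$2\tilde\theta^\top Y\theta-\langle Y,\tilde W\rangle=\langle Y,\theta\theta^\top-W\rangle+\tilde\theta^\top Y\tilde\theta\ge|Y|^2.$$

Together with (13) and $\eta\le|\tilde w|$, this yields

$$\langle F_\kappa,\tilde z\rangle\le-\rho^2+\kappa\eta\,\mathbf 1^\top\tilde w\le-\rho^2+2\kappa L\eta\rho-\tfrac\kappa2\eta^2.$$

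Young's inequality gives (18). If $8\kappa L^2\le1$, the right-hand side of (18) is at most $-\rho^2/2-\kappa\eta^2/4$. Then (16) gives (19). ∎

### 3.3 Stability of the Closed-Loop System

Convergence of the weights is not enough, because the plant might escape while they are still wrong. We prevent this by learning faster where weight errors have a larger effect on the input. With $\alpha>0$ and $\gamma(x)=1+\operatorname{tr}A(x)$, the closed loop is

$$\dot x=f(x)+G(x)u,\qquad u=k(x,w),\qquad\dot z=\alpha\gamma(x)F_\kappa(z). \tag{20}$$

The choice $z_0=0$ starts from $V=H$, as in [1], but any other choice is allowed. By Propositions 4 and 6, the points and the sign test required below always exist under Assumption 1.

**Theorem 12.** *Let Assumption 1 hold, let $c_1,\dots,c_N$ be spanning, and let $\nu$ be a sign test. Let $\alpha,\kappa>0$ with $8\kappa L^2\le1$. Then $(0,z^\star)$ is a globally asymptotically stable equilibrium of (20). For every $(x_0,z_0)\in\mathbb R^n\times\mathcal Z$,*

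$$|z(t)-z^\star|\le e^{-\alpha\omega t}|z_0-z^\star|, \tag{21}$$

$$\mathcal J(x_0,u)\le V^\star(x_0)+\frac{|z_0-z^\star|^2}{4\alpha\omega}. \tag{22}$$

*The constants $L$ and $\omega$ from (12) and (19) do not depend on $x_0$, $z_0$ or $\alpha$.*

**Proof.** The right-hand side of (20) is locally Lipschitz and vanishes at $(0,z^\star)$. By (3) and (5),

$$|k(x,w)-k(x,w^\star)|_S^2=\tilde w^\top A(x)\tilde w\le\operatorname{tr}A(x)\,|\tilde z|^2.$$

Applying (6) at $w^\star$ therefore gives

$$\dot V^\star\le-\tfrac12\big(r+|u|_S^2\big)+\tfrac12\operatorname{tr}A(x)\,|\tilde z|^2. \tag{23}$$

By (19), $\frac{d}{dt}|\tilde z|^2\le-2\alpha\omega\gamma(x)|\tilde z|^2$. Hence the function

$$\mathcal V(x,z)=V^\star(x)+\frac{|\tilde z|^2}{4\alpha\omega}$$

satisfies

$$\dot{\mathcal V}\le-\tfrac12\big(r(x)+|u|_S^2\big)-\tfrac12|\tilde z|^2. \tag{24}$$

It is positive-definite about $(0,z^\star)$ and radially unbounded, and its derivative is negative-definite. Lyapunov's theorem gives forward completeness and global asymptotic stability. Since $\gamma\ge1$, the estimate for $|\tilde z|^2$ gives (21). Integrating (24) gives (22). ∎

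The threshold for $\kappa$ need not be known if we give up the exponential rate.

**Corollary 13.** *In the setting of Theorem 12, replace the constant gain by*

$$\dot\kappa=-\alpha\gamma(x)\kappa^2\eta(w)^2,$$

*with an arbitrary initial value $\kappa_0>0$. Then every solution is bounded and $(x(t),z(t))\to(0,z^\star)$. Moreover, $\mathcal J(x_0,u)\le V^\star(x_0)+C/\alpha$, where $C$ depends on $z_0$ and $\kappa_0$ but not on $x_0$ or $\alpha$.*

**Proof.** The gain stays positive. By (18), the function $E=\frac12|\tilde z|^2+2L^2\kappa$ satisfies

$$\dot E\le-\tfrac12\alpha\gamma(\rho^2+\kappa\eta^2).$$

Thus $\frac{d}{dt}\ln\kappa\ge2\dot E$, and so $\kappa\ge\underline\kappa:=\kappa_0e^{-2E(0)}$. By (16), $\dot E\le-\alpha\omega'\gamma|\tilde z|^2$ with $\omega'=\min\{1,\underline\kappa\}/(2C_1)$.

In view of (23), the function $V^\star+E/(2\alpha\omega')$ satisfies (24). This gives boundedness, the cost bound, and integrability of $r(x)+|\tilde z|^2$. Convergence follows from Barbalat's lemma. ∎

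**Remark 14.** Passivity can also provide an a priori bound for $L$. Let Assumption 1 hold, and let $\bar V_j$ be the cost of any admissible input from $b_j$. If $y^\top S^{-1}y\le\chi^2r$ for some $\chi>0$, then $\dot H\le y^\top u\le\frac\chi2(r+|u|_S^2)$. Hence $\xi_j$ stays in $\{H\le H(b_j)+\chi\bar V_j\}$. If $\lambda\le\Lambda r$ on these sets, (12) gives $L\le\Lambda\sum_j\bar V_j$.

### 3.4 Inexact Basis Functions

We now drop Assumption 1. For a comparison vector $w^\circ$, which the controller does not know, put

$$V^\circ=V(\cdot,w^\circ),\qquad r^\circ=\nabla V^{\circ\top}K\nabla V^\circ-2\nabla V^{\circ\top}f,\qquad z^\circ=(w^\circ,U^\top w^\circ w^{\circ\top}U).$$

The function $r^\circ$ does not depend on $r$, and $Q(\cdot,w^\circ)=r^\circ-r$.

**Assumption 15.** There are $\ell,\underline r>0$ and a bounded open set $\Omega$, containing the origin and the nodes, such that $0\le V^\circ<\ell$ and $r^\circ\ge\underline r|x|^2$ in $\Omega$, and $V^\circ=\ell$ on $\partial\Omega$.

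Fix a closed ball $\mathcal B$, centered at the origin, that contains $\Omega$ and all $c_i$. For $r\in C^1$, we measure the mismatch by a number $\varepsilon$ with

$$|\nabla Q(x,w^\circ)|\le\varepsilon|x|\qquad\text{on }\mathcal B. \tag{25}$$

In particular, $|r-r^\circ|\le\varepsilon|x|^2/2$ on $\mathcal B$. No smoothness of $V^\star$ is assumed.

**Theorem 16.** *Let Assumption 15 hold, let the points be spanning, and use $\nu=\nu_b$. There is a $\kappa^\circ>0$, and for each $\kappa\in(0,\kappa^\circ]$ there are $\omega,C,\varepsilon_0>0$, all independent of $r$, $\alpha$ and the initial condition, with the following property. Suppose that (25) holds with $\varepsilon\le\varepsilon_0$, that $x_0\in\Omega$, and that*

$$V^\circ(x_0)+\delta\le\frac\ell2,\qquad\delta:=\frac{|z_0-z^\circ|^2}{2\alpha\omega}.$$

*Then the solution of (20) exists for all $t\ge0$, its state stays in $\Omega$ and tends to the origin, and*

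$$|z(t)-z^\circ|\le e^{-\alpha\omega t}|z_0-z^\circ|+C\varepsilon,\qquad
\mathcal J(x_0,u)\le V^\star(x_0)+C(\varepsilon^2+\delta).$$

**Proof.** For any input, write $d=u-k(x,w^\circ)$ and $\|d\|^2=\int_0^\infty|d|_S^2\,dt$. Identity (6) becomes

$$2\dot V^\circ=|d|_S^2-|u|_S^2-r^\circ. \tag{26}$$

*Weights.* By (26), trajectories with $d=0$ that start in $\Omega$ remain there, satisfy $\int_0^\infty|x|^2dt\le2\ell/\underline r$, and tend to the origin. Integrating along them shows that $V^\circ$ is positive-definite in $\Omega$. Hence $w^\circ$ is a stabilizing root for the cost $r^\circ$.

Let $F^\circ_\kappa$ be the field (17) for that cost. Propositions 6 and 11 provide $\kappa^\circ$ and $\omega$ such that

$$\langle F^\circ_\kappa(z),z-z^\circ\rangle\le-\omega|z-z^\circ|^2.$$

The state cost enters (17) only through the numbers $a_0(c_i)$. These occur in $\hat Q_i$ and in the numerators of $\eta_1$, whose denominators are at least one. Thus $|F_\kappa-F^\circ_\kappa|\le C\varepsilon$ on all of $\mathcal Z$. With $\tau(t)=\alpha\int_0^t\gamma(x)\,ds\ge\alpha t$, the comparison lemma gives

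$$|z(t)-z^\circ|\le e^{-\omega\tau(t)}|z_0-z^\circ|+C\varepsilon.$$

*State.* Since $D\Phi(0)=0$, we have $\operatorname{tr}A\le C|x|^2\le Cr^\circ$ in $\Omega$. As long as the state is in $\Omega$,

$$|d|_S^2\le2\gamma e^{-2\omega\tau}|z_0-z^\circ|^2+C\varepsilon^2r^\circ.$$

The integral of the first term is at most $2\delta$. Choose $\varepsilon_0$ so small that the second term is at most $r^\circ/8$, and that $\frac34r^\circ\le r\le\frac54r^\circ$ in $\Omega$. Then (26) gives

$$V^\circ(x(t))+\frac12\int_0^t\big(\tfrac78r^\circ+|u|_S^2\big)\,ds\le V^\circ(x_0)+\delta\le\frac\ell2.$$

The state therefore never reaches $\partial\Omega$, the solution is global, and $x(t)\to0$ by Barbalat's lemma. Furthermore,

$$\|d\|^2\le2\delta+C\varepsilon^2,\qquad\mathcal J(x_0,u)\le\tfrac57\ell<\tfrac34\ell. \tag{27}$$

*Cost.* Consider any admissible input from $x_0$ with cost below $3\ell/4$. Its trajectory stays in $\Omega$. Otherwise, by (26), the part after its last visit to $\partial\Omega$ would already cost at least $3\ell/4$. The trajectory also satisfies $\int_0^\infty|x|^2dt\le2\ell/\underline r$. Integrating (26) yields

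$$\mathcal J(x_0,u)=V^\circ(x_0)+\tfrac12\|d\|^2-\frac12\int_0^\infty Q(x,w^\circ)\,dt.$$

Let $\xi$ and $\mathcal J_\circ$ be the trajectory and cost for $d=0$, for which the same identity holds. By (25),

$$|Q(x,w^\circ)-Q(\xi,w^\circ)|\le\varepsilon(|x|+|\xi|)\,|x-\xi|.$$

Lemma 20 and the Cauchy-Schwarz inequality now give

$$\big|\mathcal J(x_0,u)-\mathcal J_\circ-\tfrac12\|d\|^2\big|\le C\varepsilon\|d\|.$$

By Young's inequality,

$$\mathcal J_\circ-C\varepsilon^2\le\mathcal J(x_0,u)\le\mathcal J_\circ+\|d\|^2+C\varepsilon^2.$$

By (27), the closed-loop input belongs to this class of inputs, so $V^\star(x_0)$ is the infimum over the class. The lower bound gives $\mathcal J_\circ\le V^\star(x_0)+C\varepsilon^2$. The upper bound and (27) complete the proof. ∎

**Remark 17.** For $x_0\in\Omega$ with $V^\circ(x_0)<\ell/2$, Theorem 16 covers any initial weights once $\alpha$ is large enough. Its constants depend on the plant, $S$, the basis, the points, $w^\circ$ and $\Omega$. It is a perturbation result for a fixed basis, and we claim no uniformity as $q\to\infty$.

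For large mismatch, convergence of the state can be protected by an energy tank, a standard device in passivity-based control [19].

**Proposition 18.** *Let $H$ be radially unbounded, and let damping injection $u=k(x,0)$ be globally asymptotically stabilizing. Replace the feedback in (20) by*

$$u=k(x,\sigma w),\qquad\sigma=\min\{1,\beta\},\qquad\dot\beta=-\sigma^2w^\top A(x)w,\qquad\beta(0)=\beta_0>0.$$

*Then, for every basis, either function in (9), all $\alpha,\kappa>0$ and every initial condition, the solution is global, $H(x(t))\le H(x_0)+\beta_0/4$, and $x(t)\to0$. Each solution in Theorem 16 is unchanged if $\beta_0$ is large enough.*

**Proof.** The budget $\beta$ stays positive. With $d=u-k(x,0)$ we have $\dot\beta=-|d|_S^2$. Passivity gives

$$\dot H\le-y^\top S^{-1}y+y^\top d\le\tfrac14|d|_S^2.$$

Thus $H+\beta/4$ is nonincreasing, $x$ is bounded, and $\int|d|_S^2\,dt\le\beta_0$. Since $\eta\le C(1+|w|)$,

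$$\langle F_\kappa(z),z\rangle=-\sum_i\hat Q_i\big(\hat Q_i-a_0(c_i)\big)-|Y|^2-\theta^\top Y\theta+\kappa\eta\,\mathbf 1^\top w\le C(1+|z|^2).$$

Hence the solution is global.

Given $\epsilon>0$, choose $t_1$ such that the damped flow maps the closure of $x([0,\infty))$ into the $\epsilon$-ball at time $t_1$. As $\int_t^{t+t_1}|d|\,ds\to0$, Gronwall's inequality gives $\limsup_{t\to\infty}|x(t+t_1)|\le\epsilon$. Therefore $x(t)\to0$.

Along a solution in Theorem 16, $w$ is bounded and $x$ is square-integrable, so $I=\int_0^\infty w^\top Aw\,dt$ is finite. If $\beta_0\ge1+I$, then $\sigma\equiv1$. ∎

## 4 Example

Both examples are constructed from a known value function by the converse method of [20]. All statements about them are verified analytically.

### 4.1 Linear Example

We take the plant of [1, Section 4.1],

$$\dot x_1=-x_1-x_2+u,\qquad\dot x_2=x_1-x_2,\qquad H=\tfrac12|x|^2,$$

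with $S=1$, $r=15x_1^2+4x_1x_2+2x_2^2$ and $\Phi=x_1^2$. Then

$$Q(x,w)=4(w-1)\,x_1\big((w+3)x_1+x_2\big),$$

and Assumption 1 holds with $w^\star=1$.

The law of [1] is $\dot w=-\alpha\,\partial_wJ_w$, where $J_w=\sum_iQ(x+c_i,w)^2$. It may use more than $q$ shifts [1, Remark 14]. Choose

$$c_1=(0,0),\qquad c_2=(3,-8),\qquad c_3=(-3,10).$$

With $s=4x_1+x_2$, the three numbers $v(x+c_i)$ are

$$4x_1s,\qquad4(x_1+3)(s+4),\qquad4(x_1-3)(s-2).$$

They never vanish together, so the rank condition holds at every state. The free plant is asymptotically stable, and $H$ is a CLF. However,

$$\partial_wJ_w(0,w)=576(w-1)(3w-1)(6w-1),$$

which has the sign of $w-1/6$ on $[0,1/4]$.

For weights in this interval, the feedback of [1, Eq. (41)] is $u=-\Upsilon(1+2w)x_1$ with a multiplier $\Upsilon>0$. Hence $\dot H\le-|x|^2$ and $|x(t)|\le e^{-t}|x_0|$. For small $|x_0|$, the weight dynamics point inward at both endpoints, so the interval is invariant. On it, $\partial_wJ_w(x(t),\cdot)$ converges uniformly to $\partial_wJ_w(0,\cdot)$.

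Starting from the prescribed value $w_0=0$, the law of [1] therefore gives

$$w(t)\to\tfrac16\ne w^\star$$

for every $\alpha>0$ and all sufficiently small $x_0$. Its neighborhood hypothesis cannot be deleted.

The same points are spanning, since $\psi(c_2)=(-24,36)$ and $\psi(c_3)=(-48,36)$. By Theorem 12, the controller (20) with small $\kappa$ gives $x(t)\to0$ and $w(t)\to1$ from every initial condition.

Sampled inequalities cannot replace the lifting. The points $(1,-5)$ and $(1,-6)$ are also spanning. There the constraints $Q\le0$ read $(w-1)(w-2)\le0$ and $(w-1)(w-3)\le0$. The largest sampled subsolution thus has the wrong weight $w=2$.

### 4.2 Nonlinear Example

Consider the lossless oscillator

$$\dot x_1=x_2,\qquad\dot x_2=-\sinh x_1+u,\qquad H=\cosh x_1-1+\tfrac12x_2^2,$$

with $S=1$ and $r=x_1^2+2x_2^2+2x_1\sinh x_1$. The free plant is not asymptotically stable, $G$ has rank one, and $H$ is not a CLF. The asymptotic stability statement of [1] does not apply.

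Substitution into (4) shows that the positive-definite, radially unbounded function

$$V^\star=2H+x_1^2+x_1x_2$$

solves the HJBE. Assumption 1 therefore holds for any normalized basis of the span of $\cosh x_1-1$, $x_1^2$, $x_1x_2$ and $x_2^2$.

Every entry of $\psi$ is a linear combination of

$$x_1^2,\quad x_1\sinh x_1,\quad x_2^2,\quad x_1x_2,\quad x_2\sinh x_1.$$

Their evaluation matrix at $(1,0)$, $(2,0)$, $(0,1)$, $(1,1)$, $(2,1)$ is block triangular. It is invertible because $\sinh2\ne2\sinh1$, so these five points are spanning. Here $p=2$, and $\nu_b$ is a sign test. For small $\kappa$, Theorem 12 yields a globally stabilizing controller of order seven whose feedback converges to the optimal law $u=-x_1-2x_2$.

## 5 Conclusion

For a known ISO-PHS whose radially unbounded value function is exactly represented, we have constructed a time-continuous learning controller that makes state and weights globally asymptotically stable. With a sufficiently small fixed gain $\kappa$, the weights converge exponentially and the cost of learning is bounded uniformly in the initial state. The price is a controller of order at most $q(q+3)/2$ and a state-dependent learning rate.

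For a fixed inexact basis with a small residual, the state still converges from a specified region, and the mismatch enters the cost quadratically. It remains open how the constants behave as the basis grows, and whether a comparable explicit law of order $q$ exists.

## A Appendix

### A.1 Lemma 19

**Lemma 19.** *Let $w^\star$ be a stabilizing root. If $Q(\cdot,w)\equiv0$ and $V(\cdot,w)\ge0$ near the origin, then $w=w^\star$.*

**Proof.** Near the origin, a zero of $V(\cdot,w)$ is a critical point, and hence a zero of $r$ by (4). Thus $V(\cdot,w)$ is locally positive-definite. By (6), both $k(\cdot,w)$ and $k(\cdot,w^\star)$ are locally asymptotically stabilizing.

For $\Delta=V(\cdot,w)-V(\cdot,w^\star)$, identity (6) gives

$$2\dot\Delta=|u-k(x,w)|_S^2-|u-k(x,w^\star)|_S^2.$$

So $\Delta$ is nondecreasing under one feedback and nonincreasing under the other. From initial states near the origin it tends to zero under both. Therefore $\Delta=0$ near the origin.

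By (7), $\nabla\Delta^\top f^\star=\frac12\nabla\Delta^\top K\nabla\Delta$ everywhere. Differentiating in $x$ shows that $\pi(t)=\nabla\Delta(\xi_j(t))$ satisfies

$$\dot\pi=-(Df^\star)^\top\pi+\nabla^2\Delta\,K\pi+\tfrac12\big(\pi^\top(\partial_lK)\pi\big)_{l=1}^n.$$

Thus $|\dot\pi|\le C|\pi|$ on compact time intervals. Since $\pi(t)=0$ for large $t$, Gronwall's inequality in reverse time gives $\pi\equiv0$. Hence $\Delta$ is constant along $\xi_j$, and $\tilde w_j=\Delta(b_j)=0$ for each $j$. ∎

### A.2 Lemma 20

**Lemma 20.** *Let Assumption 15 hold and put $f^\circ=f+Gk(\cdot,w^\circ)$. Let $\dot x=f^\circ(x)+G(x)d$ and $\dot\xi=f^\circ(\xi)$ with $x(0)=\xi(0)$. Suppose that both trajectories stay in $\Omega$ and have squared $L^2$ norms at most $2\ell/\underline r$. Then*

$$\int_0^\infty|x-\xi|^2dt\le C\int_0^\infty|d|_S^2\,dt,$$

*with $C$ independent of the trajectories.*

**Proof.** Put $P=\nabla^2V^\circ(0)\succeq0$ and $M=Df^\circ(0)$. Expanding $2\nabla V^{\circ\top}f^\circ\le-\underline r|x|^2$ at the origin gives $PM+M^\top P\preceq-\underline rI$. In particular, $P\succ0$.

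The difference $e=x-\xi$ satisfies

$$\dot e=(M+\Gamma)e+G(x)d,\qquad\Gamma=\int_0^1Df^\circ(\xi+se)\,ds-M.$$

Since $Df^\circ$ is continuous at the origin and bounded on $\mathcal B$,

$$2|P|\,|\Gamma|\le\underline r/4+C(|x|^2+|\xi|^2).$$

By Young's inequality, $h=e^\top Pe$ therefore satisfies, for some $\zeta>0$,

$$\dot h\le\big(-\zeta+C(|x|^2+|\xi|^2)\big)h+C|d|_S^2,\qquad h(0)=0.$$

The $L^2$ bounds and Gronwall's inequality give $h(t)\le C\int_0^te^{-\zeta(t-s)}|d(s)|_S^2\,ds$. Integration over $t$ proves the claim. ∎
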